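\documentclass[9pt,technote]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\He}{\mathrm{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Bias and Covariance Formulas for
Distinct Signal Eigenvalues in Array Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This correspondence concerns the theorem of Haddadi, Malek
Mohammadi, Nayebi, and Aref on the mean and covariance of the
signal eigenvalues of a sample correlation matrix. The setting is
theirs: deterministic signals in white circular Gaussian noise, a
fixed number of sensors, distinct signal eigenvalues, and $n$
snapshots. We prove the theorem from a scalar Gaussian integral,
Taylor's theorem, and a quadratic equation. In the eigenbasis of
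the true correlation matrix, the real coordinates of the sample
matrix are uncorrelated. They can therefore be varied one at a
time, and no eigenvalue problem larger than $2\times2$ has to be
solved. The proof includes the $\Oh(n^{-2})$ remainders and the
Gaussian limit.
\end{abstract}

\section{Introduction and Preliminaries}

The minimum description length (MDL) criterion \cite{wax} counts
the sources seen by a sensor array from the eigenvalues of the
sample correlation matrix. Whether it misses a source depends
mainly on the weakest signal eigenvalue, so a performance analysis
needs the bias and the variance of that eigenvalue. For zero-mean
Gaussian data, these go back to Lawley \cite{lawley}; see
\cite{brillinger} for the complex case. Sugiura \cite{sugiura}
computed the derivatives of an eigenvalue of a Hermitian matrix for
use in multivariate analysis, and the classical asymptotic results
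are surveyed in \cite{muirhead}.

Haddadi \emph{et al.} \cite[Theorem 2]{haddadi} gave the
corresponding formulas for deterministic signals. They extend a
covariance identity of Brillinger to nonzero means and combine it
with perturbation formulas for eigenvectors and eigenvalues quoted
from \cite{kaveh,wilkinson}. Matrix perturbation is also the method
of \cite{nadler,dns}, which expand the largest eigenvalue for a
single source as the noise power tends to zero.

Here we prove \cite[Theorem 2]{haddadi} without the Brillinger
identity, its extension, or the perturbation formulas. The idea is
that mixed second derivatives drop out of the mean of a smooth
function of uncorrelated variables. It is then enough to know the
eigenvalues when a single entry of a diagonal matrix is changed,
together with its conjugate.

The tools are classical. Averaging a Taylor polynomial is the delta
method for moments \cite{cramer,oehlert}. The generating function
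of a Hermitian form in Gaussian variables is known \cite{turin},
although we derive the case that we need. The picture of
uncorrelated entries in an eigenbasis, causing a pairwise repulsion
of eigenvalues, is Dyson's \cite{dyson}. Our contribution is the
short, complete proof obtained by putting them together.

Let $\bs X=[\bs x_1,\ldots,\bs x_n]$ hold $n$ snapshots from $L$
sensors. In the \emph{deterministic} signal model,
\begin{equation}
\label{eq:model}
\bs X=\bs\mu+\bs V,
\end{equation}
where $\bs\mu=[\bs\mu_1,\ldots,\bs\mu_n]$ is a nonrandom matrix of
rank $d<L$, and the entries of $\bs V$ are independent, zero-mean,
circular Gaussian with variance $\sigma^2$. The sample and true
correlation matrices are
\begin{equation}
\hat{\bs R}=n^{-1}\bs X\bs X^\He,\qquad
\bs R=n^{-1}\bs\mu\bs\mu^\He+\sigma^2\bs I .
\end{equation}
Their eigenvalues are $l_1\ge\cdots\ge l_L$ and, as in
\cite{haddadi},
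$\lambda_1>\cdots>\lambda_d>\lambda_{d+1}=\cdots=\lambda_L=\sigma^2$.
Fix $K,\varepsilon>0$ such that
\begin{equation}
\label{eq:gap}
\lambda_1\le K,\qquad
\lambda_i-\lambda_{i+1}\ge\varepsilon\quad(1\le i\le d).
\end{equation}
This is no restriction when $\bs R$ is fixed. The constants in
$\Oh(\cdot)$ will depend only on $L$, $K$, and $\varepsilon$, so
$\bs R$ may also vary with $n$ as long as \eqref{eq:gap} holds.

From eigenvalue perturbation theory we use only Weyl's inequality
\cite{wilkinson}: for Hermitian $\bs A$ and $\bs B$, the $k$th
largest eigenvalues of $\bs A$ and $\bs A+\bs B$ differ by at most
the spectral norm of $\bs B$, and hence by at most its Frobenius
norm.

\section{Statistical Properties of Eigenvalues}

\subsection{Entries of the Sample Correlation Matrix}

Multiplying $\bs X$ on the left by a fixed unitary matrix changes
neither the eigenvalues nor the law of the noise. We may therefore
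take $\bs R=\operatorname{diag}(\lambda_1,\ldots,\lambda_L)$.

Let $\bs e_1,\ldots,\bs e_L$ be the standard unit vectors. The
Hermitian matrices, with the inner product $\Tr(\bs A\bs B)$, have
the following orthonormal basis $\{\bs B_\alpha\}$. At
\emph{position} $(j,j)$ there is one element,
$\bs e_j\bs e_j^\He$. At position $(j,k)$, $j<k$, there are two,
\[
(\omega\,\bs e_j\bs e_k^\He+\bar\omega\,\bs e_k\bs e_j^\He)/\sqrt2,
\qquad \omega\in\{1,\sqrt{-1}\}.
\]
Write $\hat{\bs R}-\bs R=\sum_\alpha\xi_\alpha\bs B_\alpha$ with
real $\xi_\alpha$. Define
\begin{equation}
\label{eq:c}
c_{jk}\triangleq(\lambda_j+\lambda_k)\,\sigma^2-\sigma^4,
\end{equation}
and put $c_\alpha=c_{jk}$ when $\bs B_\alpha$ has position $(j,k)$.

\begin{lemma}
\label{lem}
The $\xi_\alpha$ have mean zero, are uncorrelated, and have
variances $c_\alpha/n$. All their joint moments of orders three and
four are $\Oh(n^{-2})$.
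\end{lemma}

\begin{IEEEproof}
The proof is in Appendix \ref{app:lem}.
\end{IEEEproof}

\subsection{Signal Eigenvalues}

We can now state the result of \cite[Theorem 2]{haddadi}, together
with the Gaussian limit noted at the end of its proof.

\begin{theorem}
\label{thm}
Under \eqref{eq:model} and \eqref{eq:gap}, for $1\le i,j\le d$,
\begin{align}
\label{eq:mean}
E(l_i)&=\lambda_i+\sum_{k\ne i}
\frac{(\lambda_i+\lambda_k)\,\sigma^2-\sigma^4}
{n(\lambda_i-\lambda_k)}+\Oh(n^{-2}),\\
\label{eq:cov}
\operatorname{Cov}(l_i,l_j)&=
\delta_{ij}\,n^{-1}(2\lambda_i\sigma^2-\sigma^4)+\Oh(n^{-2}),
\end{align}
where $k$ runs over $1,\ldots,L$ and $\delta_{ij}$ is the Kronecker
delta. If $\lambda_1,\ldots,\lambda_L$ are fixed or converge as
$n\to\infty$, then the variables $\sqrt n\,(l_i-\lambda_i)$,
$i\le d$, converge jointly in law to independent zero-mean
Gaussians with variances $\lim c_{ii}$.
\end{theorem}

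\begin{IEEEproof}
The proof is in Appendix \ref{app:thm}.
\end{IEEEproof}

\subsection{Stochastic Signal Model}

The same proof gives the complex form of Lawley's result, which is
quoted as \cite[Theorem 1]{haddadi}. Suppose that the $\bs x_k$ are
independent, circular $\mathcal N(\bs 0,\bs R)$ vectors, with
$\bs R$ as above. Apply \eqref{eq:cgf} below to the unit-variance
noise matrix $\bs R^{-1/2}\bs X$, with $\bs R^{1/2}\bs T\bs R^{1/2}$
in place of $\bs T$. This gives
\[
\log E\,e^{\Tr(\bs T\hat{\bs R})}
=\sum_{r\ge1}\frac{n^{1-r}}{r}\Tr\big[(\bs R\bs T)^r\big],
\]
whose quadratic term is
$(2n)^{-1}\sum_{j,k}\lambda_j\lambda_k|T_{jk}|^2$. The rest of the
proof is unchanged, with $\lambda_j\lambda_k$ replacing $c_{jk}$.
Thus, under \eqref{eq:gap} and up to $\Oh(n^{-2})$, the signal
eigenvalues have biases
$n^{-1}\sum_{k\ne i}\lambda_i\lambda_k/(\lambda_i-\lambda_k)$ and
covariances $\delta_{ij}\lambda_i^2/n$. To this order, the two
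models differ only through
\[
\lambda_j\lambda_k-c_{jk}=(\lambda_j-\sigma^2)(\lambda_k-\sigma^2).
\]

\section{Comparison with the Earlier Proof}

The proof in \cite{haddadi} has a probabilistic part and an
algebraic part. The first quotes Brillinger's identity and expands
the covariance of two sums of three matrix terms each. We replace
it by one scalar integral, summed over independent variables. The
second quotes the first-order perturbation of the eigenvectors and
the second-order perturbation of the eigenvalues, and computes the
covariances of the perturbation coefficients. We replace it by the
quadratic equation \eqref{eq:quad}. No sample eigenvector appears,
and general formulas for eigenvalue derivatives, such as those of
\cite{sugiura}, are not needed.

The remainders are stated in \cite{haddadi} but not estimated
there. Bounding the error of a second-order expansion in absolute
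value would give only $\Oh(n^{-3/2})$. To reach $\Oh(n^{-2})$, one
must use the cancellation in the cubic term and also allow for
samples in which eigenvalues come close together. In our proof, the
first is read from the formula that gives the variances, and the
second is covered by the single inequality \eqref{eq:taylor}.

\section{Conclusion}

The bias and covariance of distinct signal eigenvalues were derived
for a fixed array in white Gaussian noise, with $\Oh(n^{-2})$
remainders. To order $n^{-1}$, the variance of $l_i$ comes from the
$(i,i)$ entry of $\hat{\bs R}$, and the $k$th term of its bias comes
from the $(i,k)$ entry. The constants depend on $L$ and on the gap
$\varepsilon$, so nothing is claimed for growing arrays or
vanishing gaps. The missed-detection formulas of \cite{haddadi}
involve further approximations, which are supported there by
simulation and are not part of the theorem.

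\appendices

\section{Proof of Lemma \ref{lem}}
\label{app:lem}

Let $x$ be a circular Gaussian scalar with mean $m$ and variance
$\sigma^2$. For real $t$ with $\sigma^2|t|<1$, completing the
square gives
\begin{align}
\log E\,e^{t|x|^2}
&=\frac{t|m|^2}{1-\sigma^2t}-\log(1-\sigma^2t)\nonumber\\
&=\sum_{r\ge1}\sigma^{2r-2}\Big(|m|^2+\frac{\sigma^2}{r}\Big)t^r .
\label{eq:scalar}
\end{align}
Let $\bs T=\sum_\alpha\tau_\alpha\bs B_\alpha$, where the real
vector $\bs\tau$ has Euclidean norm $|\bs\tau|<n/\sigma^2$. If
$\bs T$ has eigenvalues $t_a$ and orthonormal eigenvectors
$\bs u_a$, then
\[
\Tr(\bs T\hat{\bs R})=\sum_{a=1}^L\sum_{k=1}^n
\frac{t_a}{n}\,|\bs u_a^\He\bs x_k|^2 .
\]
The $\bs u_a^\He\bs x_k$ are independent circular Gaussians of
variance $\sigma^2$, and
$\sum_k|\bs u_a^\He\bs\mu_k|^2=n\,\bs u_a^\He(\bs R-\sigma^2\bs I)\bs u_a$.
Summing \eqref{eq:scalar} over $a$ and $k$ yields
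\begin{equation}
\label{eq:cgf}
\begin{split}
\log E\,e^{\Tr(\bs T\hat{\bs R})}&=\sum_{r\ge1}n^{1-r}P_r(\bs\tau),\\
P_r(\bs\tau)&\triangleq\sigma^{2r-2}
\Tr\big[\big(\bs R-\tfrac{r-1}{r}\sigma^2\bs I\big)\bs T^r\big].
\end{split}
\end{equation}
The polynomial $P_r$ is homogeneous of degree $r$, and
$|P_r(\bs\tau)|\le L(K|\bs\tau|)^r$. We have $P_1=\Tr(\bs T\bs R)$
and, since $|T_{jk}|=|T_{kj}|$,
\[
P_2=\sum_{j,k}\Big(\lambda_j\sigma^2-\frac{\sigma^4}{2}\Big)|T_{jk}|^2
=\frac12\sum_{j,k}c_{jk}|T_{jk}|^2
=\frac12\sum_\alpha c_\alpha\tau_\alpha^2 .
\]
Therefore
\begin{equation}
\label{eq:mgf}
E\,e^{\sum_\alpha\tau_\alpha\xi_\alpha}
=\exp\Big(\frac1{2n}\sum_\alpha c_\alpha\tau_\alpha^2
+\frac{P_3}{n^2}+\frac{P_4}{n^3}+\cdots\Big).
\end{equation}
On the right, the terms of degrees one to four in $\bs\tau$ are
\[
0,\qquad \frac1{2n}\sum_\alpha c_\alpha\tau_\alpha^2,\qquad
\frac{P_3}{n^2},\qquad \frac{P_2^2}{2n^2}+\frac{P_4}{n^3}.
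\]
Comparing coefficients with the left side proves the lemma.

\section{Proof of Theorem \ref{thm}}
\label{app:thm}

For $\bs y\in\mathbb R^{L^2}$, let $\lambda_k+h_k(\bs y)$ be the
$k$th largest eigenvalue of
$\bs R+\sum_\alpha y_\alpha\bs B_\alpha$. Then
$l_k=\lambda_k+h_k(\bs\xi)$, and Weyl's inequality gives
$|h_k(\bs y)|\le|\bs y|$ for every $k$.

\emph{Reduction to the coordinate axes.} Let $i,j\le d$. For
$|\bs y|\le\varepsilon/3$, the $i$th eigenvalue is the only one
within $\varepsilon/3$ of $\lambda_i$, by \eqref{eq:gap}. It is thus
a simple root of the characteristic polynomial, and the implicit
function theorem shows that $h_i$ is smooth in
$(\lambda_1,\ldots,\lambda_L,\bs y)$ there. By compactness, its
derivatives up to order four are bounded in terms of $L$, $K$, and
$\varepsilon$.

Let $f$ be $h_i$ or $h_ih_j$, and let $p$ be its Taylor polynomial
of degree three at $\bs0$. With $C=C(L,K,\varepsilon)$,
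\begin{equation}
\label{eq:taylor}
|f(\bs y)-p(\bs y)|\le C|\bs y|^4\qquad\text{for all }\bs y .
\end{equation}
For $|\bs y|\le\varepsilon/3$ this is Taylor's theorem. For
$|\bs y|>\varepsilon/3$ it holds because $f$ and $p$ are both
$\Oh(1+|\bs y|^3)$. Now put $\bs y=\bs\xi$ and take expectations.
We have $f(\bs0)=0$. By Lemma \ref{lem}, the linear and the mixed
quadratic terms of $p$ have mean zero, while the cubic terms and
$|\bs\xi|^4$ have mean $\Oh(n^{-2})$. Hence
\begin{equation}
\label{eq:axes}
E f(\bs\xi)=\frac1{2n}\sum_\alpha c_\alpha\,
\frac{\partial^2f}{\partial y_\alpha^2}(\bs0)+\Oh(n^{-2}).
\end{equation}

\emph{Evaluation on the axes.} It remains to find $h_i$ for the
matrices $\bs R+t\bs B_\alpha$ with $|t|\le\varepsilon/3$. There are
three cases.
\begin{enumerate}
\item If the position of $\bs B_\alpha$ does not involve $i$, then
$\lambda_i$ is still an eigenvalue, and $h_i=0$.
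\item If the position is $(i,i)$, then $h_i=t$.
\item If the position is $(i,k)$ or $(k,i)$ with $k\ne i$, then
$\lambda_i+h_i$ is an eigenvalue of a $2\times2$ block with
diagonal entries $\lambda_i,\lambda_k$ and off-diagonal entries of
modulus $|t|/\sqrt2$. That is,
\begin{equation}
\label{eq:quad}
h_i\,(h_i+\lambda_i-\lambda_k)=t^2/2 .
\end{equation}
Since $|h_i|\le|t|$, this gives
$h_i=t^2/[2(\lambda_i-\lambda_k)]+\Oh(|t|^3)$.
\end{enumerate}
For $f=h_i$, only case 3 contributes to \eqref{eq:axes}, with two
axes for each $k\ne i$. So
\[
E(l_i-\lambda_i)=\sum_{k\ne i}
\frac{c_{ik}}{n(\lambda_i-\lambda_k)}+\Oh(n^{-2}),
\]
which is \eqref{eq:mean}. For $f=h_ih_j$, a term in $t^2$ occurs
only when both factors are in case 2. So
\[
E\big[(l_i-\lambda_i)(l_j-\lambda_j)\big]
=\delta_{ij}\,c_{ii}/n+\Oh(n^{-2}).
\]
The product of the two biases is $\Oh(n^{-2})$, and \eqref{eq:cov}
follows.

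\emph{Gaussian limit.} Replace $\bs\tau$ by $\sqrt n\,\bs\tau$ in
\eqref{eq:mgf}. For fixed $\bs\tau$, the bound on $P_r$ shows that
the sum of the terms with $r\ge3$ tends to zero. Convergence of the
generating functions implies that the $\sqrt n\,\xi_\alpha$ tend
jointly to independent zero-mean Gaussians with variances
$\lim c_\alpha$. By the three cases,
$h_i(\bs y)=y_\alpha+\Oh(|\bs y|^2)$, where $\bs B_\alpha$ has
position $(i,i)$. Since $\sqrt n\,E|\bs\xi|^2\to0$, the last
assertion of the theorem follows.

\end{document}
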